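# Sharp Dimension-Free Perturbation and Convergence Bounds for Algebraic Riccati Equations with an Irreducible M-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the minimal nonnegative solution of the algebraic Riccati equation associated with an irreducible M-matrix $M$, scaled to have constant row sums. We show that the $\infty$-norm sensitivity of $S$ is bounded in terms of one number, the classical condition number $\kappa$ of the underlying Markov chain. The bounds do not depend on the dimension or on the distance from the critical case. A perturbation of relative size $\varepsilon\le c\kappa^{-2}$ within the irreducible M-matrices changes $S$ by $O(\kappa\sqrt\varepsilon)$, and by $O(\kappa^2\varepsilon)$ if both matrices are singular. Both orders are attained. For zero row sums and nonnegative drift we also bound the error of every stochastic matrix by $O(\kappa^2)$ times its scaled residual. In that case the shifted Latouche–Ramaswami algorithm, with specified parameters, reaches accuracy $\tau$ in $\frac32\log_2\kappa+\log_2\log(\kappa/\tau)+O(1)$ steps, and the coefficient $\frac32$ is best possible. Its error in floating-point arithmetic is then linear in the unit roundoff, up to logarithms and a polynomial in $\kappa$ and the dimension, provided this error bound is small.

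**Key words.** algebraic Riccati equation, M-matrix, critical case, group inverse, condition number, shift technique, rounding errors

**AMS subject classifications.** 15A24, 60J27, 65F35, 65G50

## 1. Introduction

This paper concerns the equation
$$\mathcal R(X)=XCX-XD-AX+B=0 \tag{1.1}$$
for an $m\times n$ matrix $X$. We write
$$M=\begin{bmatrix}D&-C\\-B&A\end{bmatrix},\qquad J=\begin{bmatrix}I_n&0\\0&-I_m\end{bmatrix},$$
and $M$ is always an irreducible M-matrix. Recall that a Z-matrix is a real square matrix with no positive off-diagonal entry. We denote its smallest real eigenvalue by $\alpha(\cdot)$, and it is an M-matrix when that eigenvalue is nonnegative. Vectors $v$ of length $n+m$ have blocks $v_1,v_2$. The vector of ones is $e$, and $\|\cdot\|$ is the $\infty$-norm.

For real $s$ and a positive diagonal matrix $V=\operatorname{diag}(V_1,V_2)$, the substitution
$$M\mapsto V^{-1}(M-sJ)V,\qquad X\mapsto V_2^{-1}XV_1 \tag{1.2}$$
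preserves (1.1). Taking $s=0$ and scaling by the Perron vector, we may and do assume that $Me=\alpha e$, where $\alpha=\alpha(M)$. Equations from fluid queues already have this form, with $\alpha=0$.

Put $M_0=M-\alpha I$. Then $-M_0$ generates a Markov chain, whose stationary probability vector we call $u$. Define
$$\mu=u^TJe,\qquad \theta=\max_i\,(M_0)_{ii},\qquad \kappa=\max\{1,\ \theta\|M_0^\#\|\},$$
where $M_0^\#$ is the group inverse. The number $\mu$ is the *drift*, and the equation is *critical* if $\alpha=\mu=0$. The number $\kappa$ is the usual condition number for the computation of $u$ [17]. It can be found by linear algebra alone, and it does not depend on how $M$ is partitioned.

We use the following known facts; see [8] and [10, Thms. 1.1, 3.4, and section 3].

**Theorem 1.1.** *Equation (1.1) has a minimal nonnegative solution $S$, with these properties.*

(a) *$W=D-CS$ and $K=A-SC$ are M-matrices, and are nonsingular if $M$ is. If $\lambda_1,\dots,\lambda_{n+m}$ are the eigenvalues of $JM$ in order of decreasing real part, then $W$ has eigenvalues $\lambda_1,\dots,\lambda_n$ and $K$ has eigenvalues $-\lambda_{n+1},\dots,-\lambda_{n+m}$.*

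(b) *If $v>0$ and $Mv\ge0$, then $Sv_1\le v_2$.*

(c) *If $\alpha=0$ and $\mu\ge0$, then $Se=e$ and $\lambda_n=0$.*

The Jacobian of (1.1) at $S$ is singular in the critical case. Guo and Higham [10] discovered that $S$ is nevertheless Lipschitz continuous there under perturbations that keep $M$ singular, while in general it is only Hölder continuous with exponent $1/2$. Their constants, and the neighborhoods in which their bounds hold, depend on $M$ in an unspecified way. Normwise bounds are given in [12], entrywise bounds in [21], and sensitivity formulas for fluid models in [1]. Any estimate that passes through the norm of the inverse Jacobian, however, deteriorates as the critical case is approached. It is therefore natural to ask what does determine the sensitivity of a nearly critical equation.

Our first result is that $\kappa$ suffices to bound it. Here and below, $c$ and $\gamma$ are positive absolute constants that may change between occurrences. We write $a\lesssim b$ for $a\le\gamma b$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Tildes mark quantities belonging to a perturbed equation.

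- If $\widetilde M$ is an irreducible M-matrix and $\varepsilon=\|\widetilde M-M\|/\theta\le c\kappa^{-2}$, then
$$\|\widetilde S-S\|\lesssim\kappa^2\varepsilon+\kappa\left|\sqrt{\widetilde\alpha/\theta}-\sqrt{\alpha/\theta}\right|.$$
- Neither power of $\kappa$ can be lowered, even for $3\times3$ matrices.

Thus $S$ is a Lipschitz function of the pair $(M,\sqrt{\alpha(M)})$, uniformly across the critical case, and no dimension is worse than three.

The same question arises for algorithms. Subtraction-free doubling [18, 20] is very accurate, but converges only linearly in the critical case. The shift of He, Meini, and Rhee [13] restores quadratic convergence [9, 11], and the shifted Latouche–Ramaswami (LR) algorithm does not break down [10]. Its speed depends on the eigenvalue gap that remains after the shift; see also [15]. I know of no earlier bound for this gap in terms of $\kappa$. Nor do I know of an earlier proof that the shifted algorithm, which gives up nonnegativity, has the accuracy observed in experiments.

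For $\alpha=0$ and $\mu\ge0$ we prove the following.

- The remaining gap is at least $c\theta\kappa^{-3/2}$, and this order is attained.
- Every stochastic $X$ satisfies $\|X-S\|\lesssim\kappa^2\|\mathcal R(X)\|/\theta$.
- With the parameters of section 5, the shifted LR algorithm obeys an iteration bound and a rounding error bound that are both independent of the drift.

These results rest on Lemma 3.1, a mixing estimate for the Markov chain generated by $-W$. This is the ladder chain of the fluid queue. Qualitative ergodic theorems for ladder chains can be found in [2, 7]. We need an explicit rate, matched to the time that the queue spends near level zero. The separation of the Perron direction in section 4 follows the plan of [10], and the exponential change of measure in section 2 is classical [3].

## 2. The Perron root of $M_0-sJ$

Multiplying $M$ by a positive scalar does not change $S$, so **we take $\theta=1$ in all proofs**. We use only that the diagonal entries of $M_0$ are at most $1$, that $\|M_0^\#\|\le\kappa$, and that $\kappa\ge1$. Recall that
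$$M_0^\#M_0=M_0M_0^\#=I-eu^T,\qquad M_0^\#e=0,\qquad u^TM_0^\#=0.$$

**Lemma 2.1.** *On the ball $\|E\|<1/(6\kappa)$ of complex matrices there are analytic functions $\ell(E)$ and $z(E)$ with*
$$(M_0+E)z=\ell z,\qquad \|z-e\|\le3\kappa\|E\|,\qquad |\ell|\le2\|E\|.$$
*If $M_0+E$ is a Z-matrix, then $\ell(E)=\alpha(M_0+E)$. For $\|E\|\le1/(12\kappa)$, the derivative of $z$ has norm $\lesssim\kappa$, and the $j$th derivative of $\ell$ has norm $\lesssim\kappa^{j-1}$ for $j=1,2,3$.*

*Proof.* On $\|y\|\le1/2$ consider the map
$$y\mapsto M_0^\#\big[(u^TE(e+y))\,y-E(e+y)\big].$$
Its values and its Lipschitz constant are bounded by $3\kappa\|E\|<1/2$. It therefore has a fixed point, which is a uniform limit of polynomials in $E$. Set $z=e+y$ and $\ell=u^TEz$. Multiplying the fixed point equation by $M_0$ gives the eigenvalue equation. For real $E$ we have $z>0$, and a positive eigenvector of a Z-matrix belongs to its smallest real eigenvalue. The derivative bounds are Cauchy's estimates. ∎

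Define $\Lambda(s)=-\alpha(M_0-sJ)$ and $v(s)=z(-sJ)$. For $|s|<1/(6\kappa)$ we have
$$(M_0-sJ)v(s)=-\Lambda(s)v(s),\qquad \|v(s)-e\|\le3\kappa|s|\le\tfrac12. \tag{2.1}$$
With $V=\operatorname{diag}v(s)$, the matrix
$$M_s=V^{-1}(M_0-sJ+\Lambda(s)I)V$$
is an irreducible Z-matrix with zero row sums. Its own function $\Lambda$ is $t\mapsto\Lambda(s+t)-\Lambda(s)$.

**Lemma 2.2.** *There is an absolute constant $c_0\in(0,1/24]$ such that the following hold for $|s|\le r:=c_0/\kappa$.*

(a) *$M_s$ has drift $\Lambda'(s)$, its diagonal entries are at most $2$, and $\|M_s^\#\|\lesssim\kappa$.*

(b) *$\Lambda(0)=0$, $\Lambda'(0)=\mu$, $0\le\Lambda''(s)\lesssim\kappa$, and $|\Lambda'(s)-\mu|\le1/4$.*

(c) *If $|\mu|\le1/2$, then $\Lambda''(s)\ge1/5$.*

*Proof.* We have $\|\Lambda(s)I-sJ\|\le3|s|\le1/(8\kappa)$, which gives the bound on the diagonal.

Let $f=M_s^\#y$, so that $\|M_sf\|\le2\|y\|$. Choose a scalar $a$ such that $g=V(f-ae)$ satisfies $u^Tg=0$. Then
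$$\|g\|\le\kappa\|M_0g\|\le3\kappa\|y\|+\|g\|/8.$$
Since $f$ has mean zero under the stationary vector of $M_s$, it follows that $\|f\|\le2\|f-ae\|\lesssim\kappa\|y\|$.

Put $\psi=M_0^\#Je$, so that
$$M_0\psi=Je-\mu e,\qquad \|\psi\|\le\kappa. \tag{2.2}$$
Differentiating (2.1) once and twice at zero, and multiplying by $u^T$, gives $\Lambda'(0)=\mu$, $v'(0)=\psi$, and
$$\Lambda''(0)=2\sum_iu_i\psi_i(M_0\psi)_i=\sum_{i\ne j}u_i\,|(M_0)_{ij}|\,(\psi_i-\psi_j)^2 .$$
By the Cauchy–Schwarz inequality in each row,
$$\Lambda''(0)\ge\sum_i\frac{u_i(M_0\psi)_i^2}{(M_0)_{ii}}\ge\frac{1-\mu^2}{\max_i(M_0)_{ii}}.$$
The same computation for $M_s$ shows that its drift is $\Lambda'(s)$, and that $\Lambda''(s)\ge(1-\Lambda'(s)^2)/2\ge0$. Lemma 2.1 gives $\Lambda''\lesssim\kappa$, so (b) holds for small $c_0$. If $|\mu|\le1/2$, then $|\Lambda'(s)|\le3/4$, and (c) follows. ∎

For the examples we record a standard estimate. Suppose that some state $j$ is reached from every state in mean time at most $t_*$. Dynkin's formula gives $|f_i-f_j|\le t_*\|M_0f\|$ for every $f$, and hence
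$$\|M_0^\#\|\le4t_*. \tag{2.3}$$

## 3. Mixing of the ladder chain

In this section $\alpha=0$ and $\mu\ge0$. We use the seminorm $|g|_{\rm o}=\min_a\|g-ae\|$, which stochastic matrices do not increase. The main lemma is stated for approximate solutions, since this costs nothing in the proof.

**Lemma 3.1.** *Let $\theta=1$, $\alpha=0$, and $\mu\ge0$. There is an absolute constant $c_1\in(0,c_0]$ with the following property. Suppose that $X\ge0$, $Xe=e$, and*
$$\|\mathcal R(X)\|\le c_1\kappa^{-2},\qquad 0<s\le c_1\kappa^{-1},\qquad \Lambda(s)\le c_1\kappa^{-2}.$$
*Then there is a probability vector $b$ such that $W_X=D-CX$ satisfies*
$$\|\exp(-xW_X)-eb^T\|\le6\exp(-sx),\qquad x\ge0.$$

*Proof.* The matrix $W_X$ is a Z-matrix with zero row sums, so $\exp(-xW_X)$ is stochastic. Fix $g$ with $\|g\|\le1$, write $\varrho=\|\mathcal R(X)\|$, and put
$$h(x)=\begin{bmatrix}I\\X\end{bmatrix}\exp(-xW_X)g\quad(x\ge0),\qquad h(x)=0\quad(x<0).$$
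Then $\|h\|\le1$, and direct multiplication gives
$$\|Jh'(x)+Mh(x)\|\le\varrho,\qquad x\ge0. \tag{3.1}$$
We will show that $h(1/s)$ is nearly a multiple of $e$.

Let the phase $\varphi_t$ move according to the stochastic matrix $I-M$ at the epochs of a Poisson process of rate one. Let the level $Y_t\in\mathbb R$ decrease at unit speed in the first $n$ phases and increase at unit speed in the others. The generator of $(Y_t,\varphi_t)$ is $\mathcal Af=-Jf'-Mf$.

Fix an integer $k\ge4$ and let $T$ be the $k$th Poisson epoch. Let $\sigma$ be the smaller of $T$ and the first time at which $Y_t=Y_0-1/s$. Then $|Y_\sigma-Y_0|\le\sigma$ and $\mathbb E\sigma\le k$, which justifies the uses of Dynkin's formula below.

*The level rarely drops by $1/s$ before time $T$.* Put $\xi=s(Y_\sigma-Y_0)\ge-1$. By (2.2), $\mathcal A(xe-\psi)=-\mu e\le0$, and so $\mathbb E\xi\le2\kappa s$.

By (2.1), the function $f(x)=\exp(-s(x-Y_0))v(s)$ satisfies $\mathcal Af=\Lambda(s)f$. It is bounded by $5$ along the path up to time $\sigma$. Since $\|v(s)-e\|\le3\kappa s$ and $\Lambda(s)\ge0$, Dynkin's formula gives
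$$\mathbb E\exp(-\xi)\le1+\gamma\big(\kappa s+k\Lambda(s)\big).$$
The function $\exp(-\xi)-1+\xi$ is nonnegative, and it exceeds $1/2$ at $\xi=-1$. Therefore, from every initial state,
$$\mathbb P(\sigma<T)\lesssim\kappa s+k\Lambda(s). \tag{3.2}$$

*The function $h$ varies slowly above $1/s$.* Let $F_i(x)$ be the expectation of $h_{\varphi_T}(Y_T)$ when $(Y_0,\varphi_0)=(x,i)$. For $x\ge1/s$ the level is nonnegative up to time $\sigma$, so (3.1) gives
$$|h_i(x)-F_i(x)|\le k\varrho+2\,\mathbb P(\sigma<T).$$
Given the sequence of phases, $Y_T-Y_0$ is a difference of independent gamma variables whose shapes add up to $k$. One of them has shape at least $k/2$. Its density is unimodal with maximum $\lesssim k^{-1/2}$, so the derivative of that density has $L^1$ norm $\lesssim k^{-1/2}$. Hence $F$ has Lipschitz constant $\lesssim k^{-1/2}$. Together with (3.2), this yields
$$\|h(x)-h(y)\|\lesssim k\varrho+\kappa s+k\Lambda(s)+|x-y|/\sqrt k,\qquad x,y\ge1/s. \tag{3.3}$$

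*Averages of $h$ are nearly multiples of $e$.* Let $\bar h$ be the average of $h$ over $[1/s,\,1/s+d]$. Integrating (3.1) gives $\|M\bar h\|\le2/d+\varrho$. Therefore
$$|\bar h|_{\rm o}\le\|M^\#M\bar h\|\le\kappa(2/d+\varrho). \tag{3.4}$$

Now take $d=a\kappa$ and $k=\lceil a^4\kappa^2\rceil$ with $a\ge2$. By (3.3) and (3.4),
$$|h(1/s)|_{\rm o}\lesssim a^{-1}+a^4c_1 .$$
Choosing first $a$ and then $c_1$, we obtain $|h(1/s)|_{\rm o}\le\exp(-1)$. Multiples of $e$ may be subtracted from $g$, so $\exp(-W_X/s)$ contracts $|\cdot|_{\rm o}$ by the factor $\exp(-1)$. Thus $|\exp(-xW_X)g|_{\rm o}\le\exp(1-sx)\|g\|$.

Finally, choose a probability vector $b$ with $b^TW_X=0$ and use $\|f-eb^Tf\|\le2|f|_{\rm o}$. ∎

We first apply the lemma with $X=S$. By Lemma 2.2, $\Lambda(s)\le\mu s+\gamma\kappa s^2$ for $|s|\le r$. For a small enough $c$, put
$$s_+=\frac{c}{\mu\kappa^2+\kappa^{3/2}},\qquad s_-=\frac{c\mu}{\kappa}.$$
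Then $s_+$ is admissible in Lemma 3.1, and $\Lambda(-s_-)\le0$. Considering $\mu\le\kappa^{-1/2}$ and $\mu>\kappa^{-1/2}$ separately, we find
$$s_++s_-\gtrsim\kappa^{-3/2}. \tag{3.5}$$
The lemma gives $\operatorname{Re}\lambda_{n-1}\ge s_+$. Moreover, $M+s_-J$ is an M-matrix that defines the same equation as $M$. By Theorem 1.1(a), $K-s_-I$ is an M-matrix, so $-\lambda_{n+1}\ge s_-$. This proves the following result.

**Theorem 3.2.** *If $\alpha=0$, $\mu\ge0$, and $n\ge2$, then $\operatorname{Re}\lambda_{n-1}-\lambda_{n+1}\gtrsim\theta\kappa^{-3/2}$.*

Interchanging the two blocks gives the same bound for $\lambda_n-\operatorname{Re}\lambda_{n+2}$ when $\alpha=0$, $\mu\le0$, and $m\ge2$.

**Example 3.3.** The exponent is attained by a continuous-time version of the walk of Diaconis, Holmes, and Neal [6]. Let $m=n$ be large, let $\beta=1/n$, and let $Z$ be the cyclic shift matrix. Take
$$D=(1+\beta)I-Z,\qquad A=D^T,\qquad B=C=\beta I.$$
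The equation is critical. The chain changes block after mean time $n$, and it completes a circuit within a block with probability $(1+\beta)^{-n}>1/3$. Thus (2.3) gives $\kappa\lesssim n$. Since $MJe=2\beta Je$, we have $\kappa\asymp n$.

By symmetry $S$ is circulant. Let $Zx=\exp(\mathrm i\phi)x$ with $\phi=2\pi/n$, and put
$$g=1-\cos\phi,\qquad \rho=(g^2+2\beta g)^{1/2}\asymp n^{-3/2}.$$
Then $Sx=\sigma x$, where $\beta\sigma^2-2(\beta+g)\sigma+\beta=0$ and $|\sigma|\le1$. Hence $\sigma=(\beta+g-\rho)/\beta$, and $W$ has the eigenvalue $\rho-\mathrm i\sin\phi$. As $\lambda_{n+1}=0$, the gap is $\lesssim\kappa^{-3/2}$.

Next we turn the mixing estimate into an error bound. Equation (1.1) implies
$$[\,S\ \ I\,](M-sJ)=(K+sI)[\,-S\ \ I\,]. \tag{3.6}$$
For $s>0$ we have $(K+sI)^{-1}\ge0$. Hence, for $v>0$ and $\eta>0$,
$$(M-sJ)v\le-\eta e\quad\Longrightarrow\quad (K+sI)^{-1}[\,S\ \ I\,]e\le Sv_1/\eta. \tag{3.7}$$
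Both (3.6) and (3.7) hold for every irreducible M-matrix, whatever its row sums and drift.

**Theorem 3.4.** *If $\alpha=0$ and $\mu\ge0$, then every $X\ge0$ with $Xe=e$ satisfies*
$$\|X-S\|\lesssim\kappa^2\|\mathcal R(X)\|/\theta.$$

*Proof.* Since $\|X-S\|\le2$, we may assume that $\|\mathcal R(X)\|\le c_1\kappa^{-2}$.

We have $\Lambda(s)\ge s^2/10$ on $[0,r]$. This follows from Lemma 2.2(c) if $\mu\le1/2$, and from $\Lambda(s)\ge\mu s$ otherwise. So there is an $s\in(0,c_1/\kappa]$ with $\Lambda(s)=c_1^2/(10\kappa^2)$. For this $s$, Lemma 3.1 applies, and (3.7) with $v=v(s)$ gives $\|(K+sI)^{-1}e\|\lesssim\kappa^2$.

Now $K(S-X)+(S-X)W_X=\mathcal R(X)$, and both $S-X$ and $\mathcal R(X)$ annihilate $e$. Integrating the derivative of $\exp(-xK)(S-X)\exp(-xW_X)$, we obtain
$$S-X=\int_0^\infty\exp(-xK)\,\mathcal R(X)\big(\exp(-xW_X)-eb^T\big)\,dx.$$
The boundary term at infinity vanishes because $K$ is an M-matrix and $s>0$. Since $\exp(-xK)\ge0$, the integral has norm at most $6\|\mathcal R(X)\|\,\|(K+sI)^{-1}e\|$. ∎

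The theorem does not require $X$ to be close to $S$. It therefore certifies the output of any algorithm, once that output has been made stochastic.

## 4. Perturbation bounds for the minimal solution

We now allow any $\alpha\ge0$ and any drift. Put $\eta=c_2\kappa^{-2}$, where the absolute constant $c_2$ is small in terms of $c_0$ and $c_1$. Let $\widetilde M=M+E$ be an irreducible M-matrix with $\varepsilon=\|E\|\le c\kappa^{-2}$, where $c$ is small in terms of $c_2$. The row sums of $\widetilde M$ need not be constant.

By Lemma 2.1, $|\widetilde\alpha-\alpha|\le2\varepsilon$, and $\widetilde M$ has a Perron vector with entries in $[1/2,3/2]$. Theorem 1.1(b) then gives $\|S\|\le1$ and $\|\widetilde S\|\le3$. The two Riccati equations imply
$$\widetilde K(S-\widetilde S)+(S-\widetilde S)W=[\,\widetilde S\ \ I\,]\,E\begin{bmatrix}I\\S\end{bmatrix}.$$
Suppose that $g$ satisfies $\|\exp(-xW)g\|\le\exp(-sx)$ for all $x\ge0$, and that $\widetilde K+sI$ is a nonsingular M-matrix. Integrating as in Theorem 3.4, we find
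$$\|(S-\widetilde S)g\|\le\varepsilon\,\big\|(\widetilde K+sI)^{-1}[\,\widetilde S\ \ I\,]e\big\|. \tag{4.1}$$

We distinguish two cases according to the behavior on $[-r,r]$ of
$$f(s)=\Lambda(s)-\alpha=-\alpha(M-sJ).$$

### 4.1. Case $\min f\le-\eta$

Choose $s\in[-r,r]$ with $f(s)\le-\eta$, and apply (1.2) to both equations with $V=\operatorname{diag}v(s)$. This changes $\|E\|$ and $\|S-\widetilde S\|$ by factors of at most $3$. Afterwards both coefficient matrices have row sums at least $\eta/2$.

For the transformed equations, $Se\le e$ and $We\ge De-Ce\ge0$, so $\|\exp(-xW)\|\le1$. Also, (3.6) gives
$$\widetilde K^{-1}[\,\widetilde S\ \ I\,]e\le(2/\eta)(e-\widetilde Se).$$
Now (4.1), with exponent zero, yields $\|S-\widetilde S\|\lesssim\varepsilon/\eta\lesssim\kappa^2\varepsilon$.

### 4.2. Case $\min f>-\eta$

If $|\mu|>1/2$, then Lemma 2.2(b) gives $f\le-r/4\le-\eta$ at one end of the interval. Hence $|\mu|\le1/2$ and $f''\ge1/5$. Since $f(0)\le0$, we have
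$$f(t)\ge2f(t/2)-f(0)+t^2/20\ge t^2/20-2\eta,\qquad 0\le t\le r.$$
We may assume that $8\sqrt\eta\le r$. Then $f(s)=\eta$ for some $s\in(0,8\sqrt\eta)$, and we fix this $s$.

Put $\widetilde f(t)=-\alpha(\widetilde M-tJ)=-\alpha-\ell(E-tJ)$. By Lemma 2.1,
$$|\widetilde f^{(j)}(t)-f^{(j)}(t)|\lesssim\kappa^j\varepsilon,\qquad j=0,1,2,\quad |t|\le r. \tag{4.2}$$
In particular, $\widetilde f(s)>0$ and $\widetilde f''\ge1/10$. Also $\widetilde f(0)=-\widetilde\alpha\le0$.

Let $\lambda$ and $\widetilde\lambda$ be the largest zeros of $f$ and $\widetilde f$ in $[0,s]$, and set $v=v(\lambda)$ and $\widetilde v=z(E-\widetilde\lambda J)$. After scaling by these vectors, $M-\lambda J$ and $\widetilde M-\widetilde\lambda J$ have zero row sums. Their drifts are $f'(\lambda)\ge0$ and $\widetilde f'(\widetilde\lambda)\ge0$. By (1.2) and Theorem 1.1(c),
$$Sv_1=v_2,\qquad \widetilde S\widetilde v_1=\widetilde v_2. \tag{4.3}$$

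We first estimate $S-\widetilde S$ on a complement of $v_1$. By Lemma 2.2(a), the matrix $M_\lambda/2$ satisfies our normalization with $\kappa$ replaced by $\gamma\kappa$. Its function $\Lambda$ takes the value $\eta/2$ at $(s-\lambda)/2\le4\sqrt\eta$. Thus Lemma 3.1 applies to its minimal solution if $c_2$ is small enough.

Undoing the scaling, with $V_1=\operatorname{diag}v_1$ and $\Pi=v_1b^TV_1^{-1}$, we get
$$\|\exp(-xW)(I-\Pi)\|\lesssim\exp(-sx).$$
For the same exponent $s$ we have
$$(\widetilde M-sJ)v(s)=-\eta v(s)+Ev(s)\le-\tfrac14\eta e.$$
Hence (4.1), together with (3.7) for $\widetilde M$, gives
$$\|(S-\widetilde S)(I-\Pi)\|\lesssim\varepsilon/\eta\lesssim\kappa^2\varepsilon. \tag{4.4}$$

In the remaining direction, (4.3) gives $(S-\widetilde S)v_1=v_2-\widetilde v_2+\widetilde S(\widetilde v_1-v_1)$. By Lemma 2.1,
$$\|(S-\widetilde S)\Pi\|\lesssim\|\widetilde v-v\|\lesssim\kappa\big(\varepsilon+|\widetilde\lambda-\lambda|\big). \tag{4.5}$$

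It remains to compare the two zeros. Write
$$f(t)=t\,a(t)-\alpha,\qquad a(t)=\int_0^1f'(ty)\,dy,$$
and define $\widetilde a$ likewise. Both $a$ and $\widetilde a$ have derivative at least $1/20$, and $|\widetilde a-a|\le\gamma\kappa\varepsilon$ by (4.2). Furthermore, $\lambda a(\lambda)=\alpha$ and $a(\lambda)\ge0$; when $\lambda=0$ the latter is the inequality $f'(\lambda)\ge0$. The same statements hold with tildes.

By symmetry, suppose that $d=\widetilde\lambda-\lambda\ge0$. If $d\ge40\gamma\kappa\varepsilon$, then $\widetilde a(\widetilde\lambda)\ge a(\lambda)+d/40$. The Cauchy–Schwarz inequality then gives
$$\widetilde\alpha\ge(\lambda+d)\big(a(\lambda)+d/40\big)\ge\big(\sqrt\alpha+d/\sqrt{40}\big)^2.$$
So in all cases
$$|\widetilde\lambda-\lambda|\lesssim\kappa\varepsilon+\big|\sqrt{\widetilde\alpha}-\sqrt\alpha\big|.$$
Combining this with (4.4), (4.5), and section 4.1, we arrive at the main result.

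**Theorem 4.1.** *There are absolute constants $c,\gamma>0$ with the following property. Let $M$ be an irreducible M-matrix with $Me=\alpha e$, and let $\widetilde M$ be an irreducible M-matrix with $\varepsilon=\|\widetilde M-M\|/\theta\le c\kappa^{-2}$. Then*
$$\|\widetilde S-S\|\le\gamma\left(\kappa^2\varepsilon+\kappa\left|\sqrt{\widetilde\alpha/\theta}-\sqrt{\alpha/\theta}\right|\right).$$
*In particular,*

(a) *$\|\widetilde S-S\|\lesssim\kappa\sqrt\varepsilon$ for every such $\widetilde M$;*

(b) *$\|\widetilde S-S\|\lesssim\kappa^2\varepsilon$ if $M$ and $\widetilde M$ are both singular.*

**Example 4.2.** Both estimates are attained. Take $n=1$, $m=2$, $0<\beta\le1/2$, and
$$M=\begin{bmatrix}1-\beta+\beta^2&-(1-\beta)&-\beta^2\\-1&1&0\\-\beta&0&\beta\end{bmatrix}.$$
Here $\theta=1$ and $u$ is proportional to $(1,1-\beta,\beta)^T$. The equation is therefore critical, and $S=e$. By (2.3), $\kappa\le4/\beta$. The inequality $|f|_{\rm o}\le\kappa\|Mf\|$ with $f=(0,0,1)^T$ gives $\kappa\ge1/(2\beta)$.

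If only the first row of $M$ is changed, then
$$\widetilde S=\Big(\frac1{1+y},\ \frac\beta{\beta+y}\Big)^T,\qquad y=\widetilde D-\widetilde C\widetilde S.$$
Adding $t>0$ to $D$ leads to $y=t+(1-\beta)y/(1+y)+\beta^2y/(\beta+y)$. As $t\to0$,
$$\|\widetilde S-S\|\sim\frac{\sqrt t}{\beta\sqrt{2-\beta}}\asymp\kappa\sqrt\varepsilon .$$
Adding $t$ both to $D$ and to the second entry of $C$ keeps $M$ singular. It leads to $1=(1-\beta)/(1+y)+(\beta^2+t)/(\beta+y)$, and so
$$\|\widetilde S-S\|\sim\frac{t}{\beta^2(2-\beta)}\asymp\kappa^2\varepsilon .$$

## 5. Convergence and accuracy of the shifted LR algorithm

Throughout this section $\alpha=0$ and $\mu\ge0$. We recall the algorithm from [9, 10], fixing its uniformization parameter at $4\theta$. Partition $P=I-M/(4\theta)$ like $M$, and form Ramaswami's matrices [19]
$$A_0=\begin{bmatrix}P_{11}&0\\\frac12P_{21}&0\end{bmatrix},\quad A_1=\begin{bmatrix}0&P_{12}\\0&\frac12P_{22}\end{bmatrix},\quad A_2=\begin{bmatrix}0&0\\0&\frac12I\end{bmatrix}.$$
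The equation $G=A_0+A_1G+A_2G^2$ has the stochastic solution
$$G=\begin{bmatrix}Q&0\\S&0\end{bmatrix},\qquad Q=I-\frac W{4\theta}.$$

Choose a probability vector $p\in\mathbb R^n$ and a number $\nu\ge1$ with
$$\nu p\ge u_1/(u_1^Te). \tag{5.1}$$
We can take $\nu=1$ when $p$ is proportional to $u_1$, and $\nu=n$ when $p=e/n$. Put $w^T=[\,p^T\ \ 0\,]$ and
$$B_0=A_0(I-ew^T),\qquad B_1=A_1+A_2ew^T,\qquad B_2=A_2.$$
Then $\widehat G=G-ew^T$ satisfies $\widehat G=B_0+B_1\widehat G+B_2\widehat G^2$.

The LR algorithm [16] starts from $G_0=L_0=(I-B_1)^{-1}B_0$ and $T_0=H_0=(I-B_1)^{-1}B_2$. With $U_j=H_jL_j+L_jH_j$, it computes
$$\begin{aligned}L_{j+1}&=(I-U_j)^{-1}L_j^2,& H_{j+1}&=(I-U_j)^{-1}H_j^2,\\ G_{j+1}&=G_j+T_jL_{j+1},& T_{j+1}&=T_jH_{j+1}.\end{aligned} \tag{5.2}$$
All the inverses exist [10, Thm. 4.4]. The approximation $S_k$ is the $(2,1)$ block of $G_k$ plus $ep^T$.

### 5.1. Exact arithmetic

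Consider, for $0<i<q$ and prescribed values at $i=0$ and $i=q$, the two boundary value problems
$$z_i=A_0z_{i-1}+A_1z_i+A_2z_{i+1}+F_i, \tag{5.3}$$
$$y_i=B_0y_{i-1}+B_1y_i+B_2y_{i+1}+F_i. \tag{5.4}$$
Subscripts on $y,z,F$ denote levels, and superscripts will denote blocks. The norm of a sequence is the largest norm of its terms. Each step of (5.2) eliminates every second unknown from (5.4). Hence, when $F=0$ and $q=2^{k+1}$,
$$y_1=G_ky_0+T_ky_q. \tag{5.5}$$

The next lemma is a quantitative form of the absence of breakdown. Its change of variables comes from [5], and positivity of the quantity in (5.7) is what is proved in [10].

**Lemma 5.1.** *For $q\ge2$, problem (5.4) has a unique solution. With $\omega=\nu q$ it satisfies*
$$\|y\|\lesssim\|y_0\|+\omega\|y_q\|+\omega^3\|F\|.$$

*Proof.* Regard $A_0,A_1,A_2$ as the probabilities that a Markov chain moves one level down, stays at its level, or moves one level up. Write $P=\frac34I+\frac14(I-M)$, and end a *round* whenever a transition uses the second term. Each round has mean length at most $8$.

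Given the phases at the ends of the rounds, the displacements in different rounds are independent. Each is, up to sign and translation, geometric with parameter $1/4$ or $1/5$. By the Berry–Esseen theorem, the level lies outside $(0,q)$ after $\gamma q^2$ rounds with probability at least $1/2$. The mean exit time is therefore $\lesssim q^2$ from every state. Thus (5.3) has a unique solution, obeys the comparison principle, and satisfies
$$\|z\|\le\max\{\|z_0\|,\|z_q\|\}+\gamma q^2\|F\|. \tag{5.6}$$

Let $\zeta$ solve (5.3) with $F=0$, $\zeta_0=e$, and $\zeta_q=0$, so that $0\le\zeta_i\le e$. We claim that
$$w^T\zeta_{q-1}\ge3/(8\omega). \tag{5.7}$$
For any sequence $z$ put $\Phi_i(z)=u_1^Tz_{i-1}^{(1)}-u_2^Tz_i^{(2)}$. From $u^TP=u^T$ we obtain
$$[\,u_1^T\ \ 2u_2^T\,]\big(A_0z_{i-1}+(A_1-I)z_i+A_2z_{i+1}\big)=\Phi_i(z)-\Phi_{i+1}(z).$$
Let $a=u_1^T\zeta_{q-1}^{(1)}$. Summing the identity over $0<i<q$ for $z=\zeta$ gives
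$$u_2^T(e-\zeta_1^{(2)})=a-\mu\le a.$$

Now take $z=\zeta^2-\zeta$, with squares formed entrywise. The vector in parentheses is then the one-step conditional variance of $\zeta$. It is nonnegative, and its first block is at least $\frac34(\zeta_{i-1}^{(1)}-\zeta_i^{(1)})^2$ because $P_{11}\ge\frac34I$. The right-hand sides sum to at most $2a-u_1^T(\zeta_{q-1}^{(1)})^2$. Hence, by the Cauchy–Schwarz inequality,
$$2a\ge\frac34\sum_{i=1}^qu_1^T\big(\zeta_{i-1}^{(1)}-\zeta_i^{(1)}\big)^2\ge\frac{3\,u_1^Te}{4q}.$$
With (5.1), this proves (5.7).

Finally, put $z_i=y_i+ew^T\sum_{j<i}y_j$. Then $z_0=y_0$, and $y_i=z_i-ew^Tz_{i-1}$ for $i\ge1$. Since $(A_0+A_1+A_2)e=e$, this substitution turns (5.4) into (5.3) with
$$z_q=y_q+\xi e,\qquad \xi=w^Tz_{q-1}.$$
Let $z^\circ$ solve (5.3) with boundary values $y_0$ and $y_q$. Then necessarily
$$z=z^\circ+\xi(e-\zeta),\qquad \xi=\frac{w^Tz^\circ_{q-1}}{w^T\zeta_{q-1}}. \tag{5.8}$$
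This gives uniqueness, and hence existence. The estimate follows from (5.6) and (5.7). ∎

**Theorem 5.2.** *Let $\alpha=0$ and $\mu\ge0$, and let $p$ satisfy (5.1). With $q=2^{k+1}$, the algorithm above satisfies*
$$\|S_k-S\|\lesssim\nu q\exp\big(-cq\kappa^{-3/2}\big).$$
*In particular, an error at most $\tau\le1/2$ is reached within $\frac32\log_2\kappa+\log_2\log(\nu\kappa/\tau)+O(1)$ steps.*

*Proof.* Taking $y_i=\widehat G^i$ in (5.5) gives $\widehat G-G_k=T_k\widehat G^q$. We bound the two factors using the numbers $s_\pm$ of section 3.

Put $v=v(-s_-)$ and $t=1+s_-/4$. Since $(M+s_-J)v\ge0$, the two blocks of $Pv$ are at most $tv_1$ and $(2-t)v_2$. It follows that the sequence $t^i[\,tv_1^T\ \ v_2^T\,]^T$ is a supersolution of (5.3) with $F=0$. When $y_0=0$ and $F=0$, formula (5.8) gives $\|z_q\|\lesssim\nu q\|y_q\|$, and we have $y_1=z_1$. Comparison with the supersolution yields
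$$\|T_k\|\lesssim\nu q\,t^{-q}\le\nu q\exp(-cs_-q).$$

For the other factor, note that $I-W$ is stochastic. The matrices $Q^j$ and $\exp(-jW/4)$ are mixtures of its powers, with binomial$(j,1/4)$ and Poisson$(j/4)$ weights respectively. The total variation distance between the binomial$(j,a)$ and Poisson$(ja)$ laws is at most $a$ [4]. By Lemma 3.1, therefore,
$$|Q^jg|_{\rm o}\le\big(\tfrac12+6\exp(-s_+j/4)\big)|g|_{\rm o}.$$
The factor is at most $3/4$ for $j=\lceil13/s_+\rceil$. Hence $|Q^jg|_{\rm o}\lesssim\exp(-cs_+j)\|g\|$ for all $j$. Since $\widehat G^q=(G-ew^T)G^{q-1}$, we conclude that
$$\|\widehat G^qg\|\le2|G^{q-1}g|_{\rm o}\le2|Q^{q-2}g_1|_{\rm o}\lesssim\exp(-cs_+q)\|g\|.$$
Now use (3.5). ∎

To see that the count is sharp, return to Example 3.3 with $p=e/n$, for which $\nu=1$. The span of $[\,x^T\ \ 0\,]^T$ and $[\,0\ \ x^T\,]^T$ is invariant under the $A_i$, and the shift vanishes on it. On this space the homogeneous recurrence has the solutions
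$$t_\pm^{\,i-1}\begin{bmatrix}t_\pm\\\sigma^{\pm1}\end{bmatrix},\qquad t_\pm=1-\frac{\pm\rho-\mathrm i\sin\phi}{4\theta}.$$
Only the first component at level $0$ and the second component at level $q$ enter the boundary value problem. Setting them equal to $1$ and $0$ gives
$$(S-S_k)x=\frac{\sigma(1-\sigma^2)\chi}{1-\sigma^2\chi}\,x,\qquad \chi=(t_+/t_-)^{q-1}.$$
Here $1-\sigma\asymp n^{-1/2}$ and $\exp(-\gamma q\rho)\le|\chi|\le1$. Thus
$$\|S_k-S\|\gtrsim\kappa^{-1/2}\exp\big(-\gamma q\kappa^{-3/2}\big).$$
For large $n$ and $\tau\le1/\kappa$, the count in Theorem 5.2 is therefore attained up to an additive constant.

### 5.2. Floating-point arithmetic

We use the standard normwise model with a parameter $\delta\le1/2$:

- The matrices $B_i$ and $ep^T$ are formed with errors of norm at most $\delta$.
- A sum $X+Y$ has error at most $\delta(\|X\|+\|Y\|)$, and a product $XY$ has error at most $\delta\|X\|\|Y\|$.
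- If $\delta\|X\|\|X^{-1}\|\le1/2$, the solver for $XZ=Y$ returns $Z$ with $\|XZ-Y\|\le\delta(\|X\|\|Z\|+\|Y\|)$.

Barring underflow and overflow, ordinary matrix multiplication and Householder QR satisfy this model, with $\delta$ equal to the unit roundoff times a polynomial in $m+n$ [14].

**Theorem 5.3.** *Let $\alpha=0$ and $\mu\ge0$, let $p$ satisfy (5.1), and put $q=2^{k+1}$. If $(k+1)(\nu q)^6\delta\le c$, then $k$ steps of (5.2) can be completed in this model, and the computed approximation satisfies*
$$\|S_k^{\rm fl}-S_k\|\lesssim(k+1)(\nu q)^6\delta.$$

*Proof.* In this proof $L_j,H_j,G_j,T_j$ denote the computed matrices, and $\omega=\nu q$. From them define, in exact arithmetic,
$$U_j=H_jL_j+L_jH_j,\qquad \Delta_j=(I-B_1)(I-U_0)\cdots(I-U_{j-1}),$$
$$R_j=(I-U_j)L_{j+1}-L_j^2,\qquad R_j'=(I-U_j)H_{j+1}-H_j^2.$$
Also let $R_{-1}=(I-B_1)L_0-B_0$ and $R'_{-1}=(I-B_1)H_0-B_2$.

We show by induction on $j\le k$ that, for a large absolute constant $\Gamma$,
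$$\|L_j\|\le\Gamma,\qquad \|H_j\|,\ \|\Delta_j\|\le\Gamma\omega,\qquad R_{j-1},\ R'_{j-1}=O(\omega^2\delta). \tag{5.9}$$
Constants in $O(\cdot)$ may depend on $\Gamma$, but those in $\lesssim$ do not. The constant $c$ is chosen after $\Gamma$.

For $j=0$, apply Lemma 5.1 on an interval of length two. It bounds $(I-B_1)^{-1}$, $(I-B_1)^{-1}B_0$, and $(I-B_1)^{-1}B_2$ by constant multiples of $\omega^3$, $1$, and $\omega$. The model then gives (5.9).

Suppose that (5.9) holds up to $j$, and put $d=2^j$. Prescribe $y_i$ at the multiples of $d$ in an interval of length at most $q$ whose endpoints are such multiples. Fill in the other values by back substitution: for $l=j-1,\dots,0$, require
$$\rho_l(i):=y_i-L_ly_{i-2^l}-H_ly_{i+2^l}$$
to vanish at the odd multiples of $2^l$. At an interior even multiple of $2^l$ we then have
$$\rho_l(i)=(I-U_l)\rho_{l+1}(i)+R_ly_{i-2^{l+1}}+R_l'y_{i+2^{l+1}}.$$
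The residual of $y$ in (5.4) is $F_i=(I-B_1)\rho_0(i)+R_{-1}y_{i-1}+R'_{-1}y_{i+1}$. Repeated substitution gives
$$F_i=\Delta_j\rho_j(i)+O\big((k+1)\omega^3\delta\|y\|\big), \tag{5.10}$$
where the first term is present only if $d$ divides $i$. Apply Lemma 5.1 and absorb the second term into the left-hand side. This yields
$$\|y\|\lesssim\|y_{\rm left}\|+\omega\|y_{\rm right}\|+\Gamma\omega^4\|\rho_j\|. \tag{5.11}$$

If $j<k$, take the interval $[0,4d]$ and impose $\rho_j(d)=\rho_j(3d)=0$. Then
$$\rho_j(2d)=(I-U_j)y_{2d}-L_j^2y_0-H_j^2y_{4d},$$
where $y_0,y_{2d},y_{4d}$ are arbitrary. By (5.11), $I-U_j$ is nonsingular and
$$\|(I-U_j)^{-1}\|=O(\omega^4),\qquad \|(I-U_j)^{-1}L_j^2\|\lesssim1,\qquad \|(I-U_j)^{-1}H_j^2\|\lesssim\omega.$$
The matrix $I-U_j$ has norm $O(\omega)$ and is formed with error $O(\omega\delta)$, so the solver succeeds. Each computed solution $Z$ has residual $O(\omega\delta\|Z\|+\omega^2\delta)$, and hence error $O(\omega^6\delta)\le1$. This proves the required bounds on $L_{j+1}$, $H_{j+1}$, $R_j$, and $R_j'$.

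Identity (5.10) is now available with $j+1$ in place of $j$, since its remainder does not involve $\Delta_{j+1}$. Take $y_0=y_{4d}=0$ and $y_{2d}=g$, so that $\rho_{j+1}(2d)=g$. Applying (5.11) on each half of the interval gives $\|y\|\lesssim\omega\|g\|$. Since $\|F\|\lesssim\|y\|$ by (5.4), we obtain $\|\Delta_{j+1}g\|\lesssim\omega\|g\|$. The induction is complete.

It remains to treat $G_j$ and $T_j$. Let $y$ be obtained entirely by back substitution from $y_0$ and $y_{2^{j+1}}$. Suppose that $G_l$ and $T_l$ are $O(\omega)$ for $l<j$. Each update then changes $G_ly_0+T_ly_{2^{l+1}}$ only by its rounding error, which is $O(\omega^2\delta\|y\|)$. Consequently,
$$G_jy_0+T_jy_{2^{j+1}}=y_1+O\big((k+1)\omega^2\delta\|y\|\big). \tag{5.12}$$
With (5.11), this gives $\|G_j\|\lesssim1$ and $\|T_j\|\lesssim\omega$. So (5.12) holds for all $j\le k$ by induction.

Finally, take $j=k$ and $y_q=0$. Then $\|y\|\lesssim\|y_0\|$. By (5.10) and Lemma 5.1, $y$ differs from the exact solution of (5.4) with $F=0$ and the same boundary values by $O((k+1)\omega^6\delta\|y_0\|)$. Comparing (5.12) with (5.5) proves the theorem. ∎

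Now choose $k$ as in Theorem 5.2 with $\tau=\delta$. The two theorems give
$$\|S_k^{\rm fl}-S\|\lesssim\nu^6\kappa^9\log^7(\nu\kappa/\delta)\,\delta$$
whenever the right-hand side is below a suitable absolute constant. No square root of the unit roundoff appears, however small the drift. The exponents in this bound are not claimed to be sharp. Once an approximation has been computed, Theorem 3.4 bounds its error from its residual with the smaller factor $\kappa^2$.

## 6. Conclusions

For an irreducible M-matrix with constant row sums, the condition number $\kappa$ of the underlying Markov chain controls the normwise sensitivity of the minimal solution, independently of dimension and drift. For small perturbations, the worst-case orders are $\kappa\sqrt\varepsilon$ in general and $\kappa^2\varepsilon$ among singular matrices. For zero row sums and nonnegative drift, the eigenvalue gap after the shift has worst-case order $\theta\kappa^{-3/2}$. This yields a sharp iteration count for the shifted LR algorithm and a rounding error bound that is uniform up to and including the critical case.

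Sharpness here is in the worst case, and a particular equation with large $\kappa$ may be well conditioned. For negative drift, section 5 applies to the transposed equation of [10, section 4.2], but with the value of $\kappa$ belonging to that equation. The optimal exponent in the rounding error bound remains open.

## References

[1] A. Aksamit, M. M. O'Reilly, and Z. Palmowski, *Sensitivity analysis of stochastic fluid models: Stationary and transient quantities with applications*, arXiv:2605.21209, 2026.

[2] G. Alsmeyer, *The ladder variables of a Markov random walk*, Probab. Math. Statist., 20 (2000), pp. 151–168.

[3] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, New York, 2003.

[4] A. D. Barbour and P. Hall, *On the rate of Poisson convergence*, Math. Proc. Cambridge Philos. Soc., 95 (1984), pp. 473–480.

[5] D. A. Bini, B. Meini, and I. M. Spitkovsky, *Shift techniques and canonical factorizations in the solution of M/G/1-type Markov chains*, Stoch. Models, 21 (2005), pp. 279–302.

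[6] P. Diaconis, S. Holmes, and R. M. Neal, *Analysis of a nonreversible Markov chain sampler*, Ann. Appl. Probab., 10 (2000), pp. 726–752.

[7] L. Döring and L. Trottner, *Stability of overshoots of Markov additive processes*, Ann. Appl. Probab., 33 (2023).

[8] C.-H. Guo, *Nonsymmetric algebraic Riccati equations and Wiener–Hopf factorization for M-matrices*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 225–242.

[9] C.-H. Guo, *Efficient methods for solving a nonsymmetric algebraic Riccati equation arising in stochastic fluid models*, J. Comput. Appl. Math., 192 (2006), pp. 353–373.

[10] C.-H. Guo and N. J. Higham, *Iterative solution of a nonsymmetric algebraic Riccati equation*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 396–412.

[11] C.-H. Guo, B. Iannazzo, and B. Meini, *On the doubling algorithm for a (shifted) nonsymmetric algebraic Riccati equation*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1083–1100.

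[12] X.-X. Guo and Z.-Z. Bai, *On the minimal nonnegative solution of nonsymmetric algebraic Riccati equation*, J. Comput. Math., 23 (2005), pp. 305–320.

[13] C. He, B. Meini, and N. H. Rhee, *A shifted cyclic reduction algorithm for quasi-birth-death problems*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 673–691.

[14] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[15] B. Iannazzo and F. Poloni, *A subspace shift technique for nonsymmetric algebraic Riccati equations associated with an M-matrix*, Numer. Linear Algebra Appl., 20 (2013), pp. 440–452.

[16] G. Latouche and V. Ramaswami, *A logarithmic reduction algorithm for quasi-birth-death processes*, J. Appl. Probab., 30 (1993), pp. 650–674.

[17] C. D. Meyer, *The condition of a finite Markov chain and perturbation bounds for the limiting probabilities*, SIAM J. Algebraic Discrete Methods, 1 (1980), pp. 273–283.

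[18] G. T. Nguyen and F. Poloni, *Componentwise accurate fluid queue computations using doubling algorithms*, Numer. Math., 130 (2015), pp. 763–792.

[19] V. Ramaswami, *Matrix analytic methods for stochastic fluid flows*, in Proceedings of the 16th International Teletraffic Congress, Elsevier, 1999, pp. 1019–1030.

[20] J. Xue and R.-C. Li, *Highly accurate doubling algorithms for M-matrix algebraic Riccati equations*, Numer. Math., 135 (2017), pp. 733–767.

[21] J. Xue, S. Xu, and R.-C. Li, *Accurate solutions of M-matrix algebraic Riccati equations*, Numer. Math., 120 (2012), pp. 671–700.
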